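# Two Square-Root Laws in Stochastic Network Calculus for Reversible Markov Fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** For identical Markov-Modulated On-Off (MMOO) flows, Ciucu, Poloczek, and Schmitt replaced the prefactor $L>1$ of the Standard bounds in the stochastic network calculus (SNC) by a Chernoff factor $K<1$, which is exponentially small in the number of flows. This paper determines how far $L$ can be reduced over the class of finite-state reversible Markov fluids at a constant-rate server. Their Martingale bound for this class is first shown to have an exponentially *growing* prefactor for a mix of two MMOO types. New (Energy) bounds are then derived. They keep the Standard exponents, and replace $L$ by $K\sqrt L$ for the backlog and FIFO delay, and by $\sqrt{KL}$ for the delay under static priority (SP). Both square roots are necessary in the worst case. No power of $L$ below $1/2$ bounds the backlog, and no power of $K$ above $1/2$ can accompany the Standard SP exponent, even for identical MMOO flows. Moreover, the asymptotic constant of the backlog tail is at most $K$ times the square root of the Cramér–Lundberg constant. For every finitely supported rate distribution with mean below and peak above the capacity, some reversible sources make it arbitrarily large and of this order.

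## I. Introduction

Queues with Markov fluid arrivals can be solved exactly by spectral or Wiener–Hopf methods (see Mitra [2] and Rogers [3]), but in general the cost grows with the joint state space of all flows. SNC (see Chang [4]) gives up exactness in return for bounds that are assembled flow by flow. Its Standard bound on the backlog $Q$ at a server of rate $C$ is

$$\mathbb P(Q>\sigma)\le L_\theta e^{-\theta\sigma},\qquad L_\theta:=\frac{eC}{C-r_\theta},\qquad 0<\theta<\gamma ,$$

where $r_\theta$ is the effective bandwidth of the arrivals and $r_\gamma=C$.

The prefactor $L_\theta$ misses a multiplexing gain that is exponential in the number of bursty flows (see Choudhury *et al.* [5] and Botvich and Duffield [6]). Elwalid *et al.* [7] proposed the estimate $Ke^{-\gamma\sigma}$, where $K$ is the Chernoff bound on the probability that the arrival rate reaches $C$. For reversible sources they justified it on a logarithmic scale, in the many-sources limit. Martingale techniques make it a non-asymptotic bound for identical MMOO flows (see Palmowski and Rolski [8], and Duffield [9] for discrete time). Ciucu, Poloczek, and Schmitt [1] carried this bound to the per-flow level. They also gave a version for general reversible Markov fluids, and noted that the exponential gain is not visible in it.

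Later work extended martingale bounds to other arrival models [10] and to networks [11]. Ciucu *et al.* [12] and Fan *et al.* [13] constructed sequences of bounds converging to the exact tail. These sequences use the transition structure of the arrivals, so they do not settle what the rate distribution and the effective bandwidth alone can guarantee.

We address this question for finite-state reversible Markov fluids at a single constant-rate server, and obtain four results.

1. The general bound of [1] does not contain the exponential gain. For a mix of two MMOO types its optimized prefactor grows exponentially (Section II).
2. The gain is nevertheless present, non-asymptotically, for all reversible arrivals. The prefactor $L_\theta$ can be replaced by $K\sqrt{L_\theta}$ for FIFO and by $\sqrt{KL_\theta}$ for SP (Theorems 1 and 2).
3. The power $1/2$ of $L_\theta$ cannot be lowered (Theorem 3). The estimate $Ke^{-\gamma\sigma}$ can be wrong by an unbounded factor, whatever the rate distribution, and the worst error has the order of the square root of the Cramér–Lundberg constant (Theorem 4).
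4. The power $1/2$ of $K$ cannot be raised if the Standard SP exponent is kept. This holds already for the identical MMOO flows of [1] (Theorem 5).

The upper bounds come from estimating the conditional backlog tail in $L^2$, whereas martingale inequalities estimate it state by state. Several ingredients are known. The real spectrum of reversible fluid models is classical [2], [3], and the indefinite quadratic form used below is familiar from two-way diffusion equations (see Beals [14]). Dirichlet forms were applied to overload times by Iscoe *et al.* [15], and to deviations over a fixed horizon by Wu [16]. To our knowledge, the resulting queueing bounds and the matching lower bounds are new.

Section II gives the example on which the martingale prefactor fails, and Section III sets up the model. Section IV derives the Energy bounds, proves the lower bounds, and compares the results with [1]. Section V concludes. Two auxiliary lemmas are proved in the Appendix.

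## II. Two Time Scales and One Pitfall

An MMOO flow sends at rate $P$ while On, turns On at rate $\mu$, and turns Off at rate $\lambda$. Its On probability is $p=\mu/(\lambda+\mu)$. Take $n$ independent such flows with $P=1$. Half of them have $(\lambda_1,\mu_1)=(0.5,0.1)$, as in the experiments of [1]. The other half run faster, with $(\lambda_2,\mu_2)=(12.5,2.5)$. Thus $p=1/6$ for all flows. Let $C=2n/9$, which is a utilization of 75%.

The general bound of [1, Appendix A] splits the capacity as $C=C_1+C_2$, so that each class is stable alone. Let $\gamma_k$ and $h_k$ be the decay rate and positive eigenvector of class $k$ at capacity $C_k$, and let $Z_k$ be its number of On flows. The bound is

$$\mathbb P(Q>\sigma)\le\inf_{C_1+C_2=C}\ \inf_{0\le\theta\le\min_k\gamma_k}\ \frac{E\big[h_1(Z_1)^{\theta/\gamma_1}h_2(Z_2)^{\theta/\gamma_2}\big]}{\min_{i+j\ge C}h_1(i)^{\theta/\gamma_1}h_2(j)^{\theta/\gamma_2}}\,e^{-\theta\sigma}.\tag{1}$$

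Write $C_k=c_kn/2$. Stability and $c_1+c_2=4/9$ force $1/6<c_k<5/18$. The eigenvectors are $h_k(i)=\xi_k^i$, where

$$\mu_k(\xi_k-1)=\gamma_kc_k,\qquad \lambda_k(1-1/\xi_k)=\gamma_k(1-c_k).$$

Put $b_k=\gamma_k^{-1}\log\xi_k$. Since $1-1/\xi\le\log\xi\le\xi-1$, we get $b_1\ge(1-c_1)/\lambda_1\ge13/9$ and $b_2\le c_2/\mu_2\le1/9$.

Apply Jensen's inequality to the numerator in Eq. (1), and take $(i,j)=(0,n/2)$ in the denominator. The fraction is then at least

$$\exp\Big(\frac{\theta n}{12}(b_1-5b_2)\Big)\ge e^{2\theta n/27}.$$

Effective bandwidths are additive and nondecreasing, so $\min_k\gamma_k$ is at most the aggregate decay rate $\gamma$, which does not depend on $n$. The right side of Eq. (1) is therefore at least

$$\min\big\{1,\ e^{2\gamma n/27}e^{-\gamma\sigma}\big\}.\tag{2}$$

In particular, the FIFO delay bound ($\sigma=Cd$) is vacuous for all $d\le1/3$ and all $n$.

The loss comes from the minimum in the denominator. It allows the overflow to occur with every slow flow Off, however unlikely that state is. The Energy bounds weight the states by their probabilities.

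## III. Queueing Model

Let $Z(t)$, $t\in\mathbb R$, be a stationary, irreducible, and reversible Markov chain on a finite set, with generator $G$ and equilibrium distribution $\pi$. A through flow $A_1$ and a cross flow $A_2$ arrive at the nonnegative rates $a_1(Z(t))$ and $a_2(Z(t))$. The model covers any superposition of independent reversible sources, but $A_1$ and $A_2$ need not be independent.

Put $a=a_1+a_2$, $u=a-C$, and $r_0=E[a]$. We assume throughout that $r_0<C<\max a$. The server is work-conserving, the buffer is infinite, and the backlog is $Q(t)=\sup_{s\le t}\int_s^tu(Z(v))\,dv$. Each flow is served in its own order of arrival. The virtual delay satisfies $W_1(t)>d$ when some data of $A_1$ that arrived before $t-d$ is still queued at time $t$. We omit $t$ in steady state.

For real functions on the state space, let $\langle g,g'\rangle=\sum_i\pi_ig(i)g'(i)$, with norm $\|g\|$, and define

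$$\mathcal E(g,g'):=-\langle g,Gg'\rangle,\qquad [g,g']:=\langle ug,g'\rangle .$$

By reversibility, the energy $\mathcal E(g,g)=\frac12\sum_{i,j}\pi_iG_{ij}(g(i)-g(j))^2$ comes from a symmetric form. The form $[\cdot,\cdot]$ is symmetric but indefinite.

The effective bandwidth $r_\theta$ is defined by letting $\theta r_\theta$ be the largest eigenvalue of $G+\theta a$, where functions act as diagonal matrices. Define $r_{2,\theta}$ likewise from $a_2$. Rayleigh's principle gives

$$\psi(\theta):=\theta(C-r_\theta)=\min_{\|g\|=1}\big\{\mathcal E(g,g)-\theta[g,g]\big\}.\tag{3}$$

The function $\psi$ is concave, has $\psi(0)=0$ and $\psi'(0)=C-r_0$, and tends to $-\infty$. It thus has a unique positive zero $\gamma$. By the Perron–Frobenius theorem, $-Gh=\gamma uh$ has a positive solution $h$, and every solution is a multiple of it. Define

$$\kappa_\theta:=\frac{C-r_0}{C-r_\theta},\qquad \chi:=\frac{\psi'(0)}{-\psi'(\gamma)}=\frac{(C-r_0)\|h\|^2}{[h,h]}.\tag{4}$$

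Note that $1+\kappa_\theta\le L_\theta$ for $0<\theta<\gamma$. We call $\chi$ the Cramér–Lundberg constant, because for compound Poisson arrivals the same ratio gives $\mathbb P(Q>\sigma)\sim\chi e^{-\gamma\sigma}$.

With $u^\pm=\max\{\pm u,0\}$, the rate distribution enters through

$$K:=\min_{s\ge0}E[e^{su}],\quad K_0:=\mathbb P(u\ge0),\quad K_1:=\frac{E[u^+]}{E[u^-]},\quad K_2:=\min_{s\ge0}E\big[((1+su)^+)^2\big].$$

For $n$ independent flows of finitely many types in fixed proportions, with $C=nc$, we have $K=e^{-\alpha n}$ for some $\alpha>0$, while $\gamma$, $\kappa_\theta$, and $\chi$ do not depend on $n$. For identical MMOO flows, $K$ is the prefactor written $K^n$ in [1].

**Lemma 1 (Chernoff Factors).** $K_0\le K_2\le K<1$ and $K_1\le K$.

We will estimate the conditional tail $f_x(i):=\mathbb P(Q(0)>x\mid Z(0)=i)$ for $x\ge0$. Observe that $f_0=1$ wherever $u>0$.

**Lemma 2 (Spectral Representation).** There are finitely many vectors $g_j$ and real numbers $\alpha_j$ and $\zeta_j\ge\gamma$ such that

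$$f_x=\sum_j\alpha_je^{-\zeta_jx}g_j,\qquad [g_i,g_j]=\delta_{ij},\qquad \mathcal E(g_i,g_j)=\zeta_j\delta_{ij},\qquad \langle u,g_j\rangle=0 .$$

Moreover, the asymptotic constant $\beta:=\lim_{\sigma\to\infty}e^{\gamma\sigma}\mathbb P(Q>\sigma)$ exists, and

$$\beta\ge\beta_*:=\frac{(C-r_0)\,\langle1,h\rangle\,\min h}{[h,h]}.\tag{5}$$

## IV. SNC Bounds for Reversible Markov Fluids

We first bound the backlog and derive per-flow delay bounds from the same estimates. We then construct arrivals that limit any further improvement, and finally compare with the bounds of [1].

### A. Energy Bounds

**Theorem 1 (Energy Backlog Bound).** In the model of Section III, for all $0<\theta<\gamma$ and $\sigma>0$,

$$\mathbb P(Q>\sigma)\le K\sqrt{1+\kappa_\theta}\;e^{-\theta\sigma}\tag{6}$$

and

$$\mathbb P(Q>\sigma)\le\sqrt{\frac{K_1K_2\,\kappa_\theta}{2e\,\theta\sigma}}\;e^{-\theta\sigma}.\tag{7}$$

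In particular,

$$\beta\le\sqrt{K_1K_2\,\chi}\le K\sqrt\chi .\tag{8}$$

The bounds involve neither eigenvectors nor the number of states. Eq. (6) has the form of the Standard bound, and Eq. (7) is the sharper one for large $\sigma$. In the example of Section II, Eq. (8) gives a prefactor $O(0.99^n)$ in place of the growing one in Eq. (2).

*Proof.* Lemma 2 gives $\langle u,f_x\rangle=0$. Since $f_x\ge0$, for every $s\ge0$ we have $\langle1,f_x\rangle=\langle1+su,f_x\rangle\le\|(1+su)^+\|\,\|f_x\|$. Hence

$$\mathbb P(Q>x)=\langle 1,f_x\rangle\le\sqrt{K_2}\,\|f_x\|.\tag{9}$$

Put $m_\pm=E[u^\pm]$, so that $m_--m_+=C-r_0$. As $f_0=1$ on $\{u>0\}$, the identity $\langle u,f_0\rangle=0$ reads $\langle u^-,f_0\rangle=m_+$. By the Cauchy–Schwarz inequality,

$$\sum_j\alpha_j^2=[f_0,f_0]=m_+-\langle u^-,f_0^2\rangle\le m_+-\frac{m_+^2}{m_-}=K_1(C-r_0).\tag{10}$$

Next we use $f_x$ as a test function in Eq. (3). By Lemma 2,

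$$\psi(\theta)\,e^{2\theta x}\|f_x\|^2\le\sum_j\alpha_j^2\,(\zeta_j-\theta)\,e^{-2(\zeta_j-\theta)x}.\tag{11}$$

Since $ye^{-2y\sigma}\le1/(2e\sigma)$ for $y\ge0$, Eqs. (9)–(11) yield Eq. (7).

For $\theta=\gamma-1/(2\sigma)$ and $\sigma\to\infty$, we have $2\sigma\psi(\theta)\to-\psi'(\gamma)$. The right side of Eq. (7) is then asymptotic to $\sqrt{K_1K_2\chi}\,e^{-\gamma\sigma}$. With Lemma 1, this proves Eq. (8).

For Eq. (6), define $\varphi(i):=\sup_{x\ge0}e^{\theta x}f_x(i)$. Because $f_x$ is nonincreasing in $x$, we have pointwise

$$\varphi^2\le f_0^2+2\theta\int_0^\infty e^{2\theta y}f_y^2\,dy .$$

Eq. (9) and $f_0^2\le f_0$ give $\|f_0\|^2\le K_2$. Integrating Eq. (11) over $x$, and using Eq. (10) and Lemma 1, we get

$$\|\varphi\|^2\le K_2+K_1\kappa_\theta\le K(1+\kappa_\theta).\tag{12}$$

Inserting $f_\sigma\le e^{-\theta\sigma}\varphi$ in Eq. (9) proves Eq. (6). $\square$

#### 1) FIFO

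Here $W_1(t)>d$ implies $Q(t-d)>Cd$, so Theorem 1 applies with $\sigma=Cd$. Eq. (6) gives the

**Energy Delay Bound (FIFO):**
$$\mathbb P(W_1>d)\le K\sqrt{L_\theta}\;e^{-\theta Cd}.$$

#### 2) SP and EDF

For SP with $A_1$ at the lower priority, put $\tau=d$. For Earliest-Deadline-First (EDF) with relative deadlines $d_1^*$ and $d_2^*$, put $\tau=\min\{d,(d_1^*-d_2^*)^+\}$.

**Theorem 2 (Energy Delay Bound, SP and EDF).** In the model of Section III, for all $0<\theta<\gamma$ and $d\ge0$,

$$\mathbb P(W_1>d)\le\sqrt{K(1+\kappa_\theta)\,E\big[e^{\theta A_2(0,2\tau)}\big]}\;e^{-\theta Cd}\le\sqrt{KL_\theta}\;e^{-\theta(Cd-r_{2,\theta}\tau)}.\tag{13}$$

The last exponent is that of the Standard bound for SP, and for EDF with $d_1^*\ge d_2^*$.

*Proof.* Suppose $W_1(d)>d$. Then through data from before time $0$ waits during all of $[0,d]$. In this interval the server works at rate $C$, and serves only data present at time $0$ or cross data arriving by time $\tau$. Hence $Q(0)>Y^+$, where $Y=Cd-A_2(0,\tau)$.

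Given $Z(0)$, the variables $Q(0)$ and $Y$ are independent. Also, $f_{y^+}\le e^{-\theta y}\varphi$ for every real $y$. The Feynman–Kac formula therefore gives

$$\mathbb P(W_1>d)\le e^{-\theta Cd}\big\langle\varphi,e^{\tau(G+\theta a_2)}1\big\rangle\le e^{-\theta Cd}\,\|\varphi\|\,\big\|e^{\tau(G+\theta a_2)}1\big\|.$$

By self-adjointness, the square of the last norm equals $E[e^{\theta A_2(0,2\tau)}]$ and is at most $e^{2\theta r_{2,\theta}\tau}$. Now apply Eq. (12). $\square$

### B. Lower Bounds

#### 1) The power of $L_\theta$

**Theorem 3 (First Square Root).** For every $0\le s<1/2$ and $F>0$, there is a birth-death Markov fluid with rates in $\{0,1,2\}$ such that, at capacity $C=1$,

$$\mathbb P(Q>\sigma)>F\,L_\theta^{\,s}\,e^{-\theta\sigma}$$

for some $0<\theta<\gamma$ and $\sigma>0$.

The source climbs a ladder of rare overload states and then rests for a long time at rate $C$. The backlog built during the climb persists while the source rests.

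*Proof.* Fix an integer $N$ with $N-1>s(2N+1)$, and let $H\ge8$. On the states $0,\dots,N+1$, set $u(0)=-1$, $u(N+1)=0$, and $u=1$ elsewhere. Let $\pi=w/S$, where

$$w_j=H^{-2j}\ \ (0\le j\le N),\qquad w_{N+1}=1,\qquad S=\sum_jw_j\le3 .$$

The mean of $u$ is negative. The downward transition rate is $1+4/H$ from the states $1,\dots,N$, and $1$ from the state $N+1$. Detailed balance fixes the upward rates.

For any $g$, put $v_j=H^{-j}g(j)$ for $j\le N$, and $\delta=g(N+1)-g(N)$. Then

$$S\big(\mathcal E(g,g)-[g,g]\big)=\sum_{j=1}^N\Big\{\Big(1+\frac4H\Big)\Big(v_j-\frac{v_{j-1}}H\Big)^2-v_j^2\Big\}+v_0^2+\delta^2\ \ge\ \frac1H\Big(\sum_{j=0}^Nv_j^2+\delta^2\Big).$$

Here we used $(v_j-v_{j-1}/H)^2\ge v_j^2-(v_j^2+v_{j-1}^2)/H$ and $(1+4/H)(1-2/H)\ge1+1/H$. On the other hand,

$$S\|g\|^2=\sum_{j=0}^Nv_j^2+(H^Nv_N+\delta)^2\le3H^{2N}\Big(\sum_{j=0}^Nv_j^2+\delta^2\Big).$$

Eq. (3) gives $\psi(1)\ge1/(3H^{2N+1})$. Thus $\gamma>1$ and $L_1\le3eH^{2N+1}$.

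Now run the chain backwards in time from the state $N+1$, which has probability at least $1/3$. Before reaching $0$, it must jump down from each of $N,\dots,1$. The total times spent in these states before their first downward jumps are independent exponentials of rate $1+4/H$, and the backlog is at least their sum. Keeping one term of the Erlang tail, we get

$$\mathbb P(Q>H)\ge\frac{H^{N-1}}{3e^4(N-1)!}\,e^{-H}.$$

Take $\theta=1$ and $\sigma=H$, and let $H\to\infty$. $\square$

#### 2) The asymptotic constant

A similar effect occurs for every rate distribution, including those with no atom at $C$.

**Theorem 4 (Worst Case for a Given Rate Distribution).** Fix $C$, $\gamma$, $M>0$.

(i) Consider any finitely supported rate distribution with mean below $C$ and maximum above $C$. Some reversible Markov fluid with this rate distribution and decay rate $\gamma$ satisfies

$$\chi\ge M\qquad\text{and}\qquad\beta\ge\tfrac12\sqrt{K_0K_1\,\chi}.$$

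(ii) For every $\delta>0$, some reversible Markov fluid with rates in $\{0,C,2C\}$ and decay rate $\gamma$ satisfies $\chi\ge M$ and $\beta\ge(1-\delta)\sqrt\chi$.

By part (i), there is no bound $Fe^{-\gamma\sigma}$ in which $F$ depends only on $C$, $\gamma$, and the rate distribution. By part (ii), neither Eq. (7) nor Eq. (8) remains true when multiplied by a constant below one.

*Proof.* **Construction.** Let $\nu^+$, $\nu^-$, $\nu^0$ be the restrictions of the law of $u$ to positive, negative, and zero values. Fix $t\in[0,1)$, with $t>0$ if $\nu^0=0$. For large $H$, put $\varepsilon=H^{-3}$ and split the law into four blocks:

$$\nu_0=(1-tK_1)\nu^-,\quad \nu_1=(1-t)(1-\varepsilon)\nu^+,\quad \nu_2=(1-t)\varepsilon\nu^+,\quad \nu_3=\nu^0+t\nu^++tK_1\nu^- .$$

Let $w_k>0$ be the mass of $\nu_k$. Put $x=(1-t)m_+$ and $y=m_--tm_+$, so that $y-x=C-r_0$. The first moments of the blocks are

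$$(\Phi_0,\Phi_1,\Phi_2,\Phi_3)=\big(-y,\ (1-\varepsilon)x,\ \varepsilon x,\ 0\big).$$

Set $z=x(1-\varepsilon+\varepsilon H)/y$, which is below $1$ for large $H$. Define symmetric coefficients by

$$q_{01}=\frac{yz}{1-z},\qquad q_{12}=\frac{\varepsilon xH}{H-1},\qquad q_{23}=1,\qquad q_{kk}=R>0,$$

and $q_{kl}=0$ for $|k-l|>1$. The chain has a state $(k,v)$ for each $v$ in the support of $\nu_k$, with $u(k,v)=v$. It jumps from $(k,v)$ to a different state $(l,v')$ at rate $q_{kl}\nu_l(v')/(w_kw_l)$. This chain is irreducible and reversible with $\pi(k,v)=\nu_k(v)$, so it has the prescribed rate distribution.

Let $\bar h$ take the values $(z,1,H,H)$ on the four blocks. Substitution shows that

$$\sum_lq_{kl}(\bar h_k-\bar h_l)=\Phi_k\bar h_k,\qquad k=0,\dots,3 .\tag{14}$$

Consider the four-state chain with transition rates $q_{kl}/w_k$ and drifts $\Phi_k/w_k$. Eq. (14) says that it has decay rate $1$ and eigenvector $\bar h$.

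**The limit $R\to\infty$.** Let $\gamma_R$ and $h_R$ be the decay rate and eigenvector of the full chain, with $\|h_R\|=1$. Its energy is $\mathcal E_0+R\mathcal E_1$, where $\mathcal E_1(g,g)$ vanishes exactly when $g$ is constant on each block. By Eq. (3), $\gamma_R$ is nondecreasing in $R$. Testing Eq. (3) with $\bar h$ gives $\gamma_R\le1$. Hence $\gamma_R\to\gamma_\infty\in(0,1]$.

Since $R\,\mathcal E_1(h_R,h_R)\le\gamma_R[h_R,h_R]\le\max u$, every limit point $h_\infty\ge0$ of $h_R$ is constant on blocks. For $g$ constant on blocks we have $\mathcal E_0(h_R,g)=\gamma_R[h_R,g]$. In the limit, $h_\infty$ therefore solves Eq. (14) with $\gamma_\infty\Phi_k$ in place of $\Phi_k$. The Perron–Frobenius theorem for the four-state chain forces $\gamma_\infty=1$ and $h_\infty=\bar h/\|\bar h\|$.

The expressions for $\chi$ and $\beta_*$ in Eqs. (4) and (5) are continuous and scale-invariant in $h$. They thus converge to their values at $\bar h$.

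**The limit $H\to\infty$.** We have

$$\min\bar h=z\to\frac xy,\qquad[\bar h,\bar h]\to\frac{x(y-x)}y,\qquad\langle1,\bar h\rangle\sim w_3H,\qquad\|\bar h\|^2\sim w_3H^2 .$$

Consequently $\beta_*\sim w_3H$ and $\chi\sim w_3H^2y/x\to\infty$, and

$$\beta_*^2/\chi\to w_3\,x/y\ge w_3(1-t)K_1 .$$

For (i), choose $t=1/2$. Then $w_3>K_0/2$, and the limit exceeds $K_0K_1/4$.

For (ii), choose $t=0$, $\mathbb P(u=-C)=\epsilon_0$, and $\mathbb P(u=C)=\epsilon_0(1-\epsilon_0)$, with the remaining mass at $u=0$. The limit is at least $(1-2\epsilon_0)(1-\epsilon_0)$, which is arbitrarily close to one.

In both cases, fix a large $H$ and then a large $R$. Finally, multiply $G$ by $\gamma/\gamma_R$. This sets the decay rate to $\gamma$ and leaves $h$, $\chi$, and $\beta_*$ unchanged. $\square$

#### 3) The power of $K$ under SP

**Theorem 5 (Second Square Root).** Let $n$ independent and identical MMOO flows with $P=1$ share the capacity $C=nc$, where $p<c<1$. Let $A_1$ be one of them, served at lower priority than the other $n-1$. Define

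$$K_*=\Big(\frac pc\Big)^c\Big(\frac{1-p}{1-c}\Big)^{1-c},\qquad B=\sqrt{cp}+\sqrt{(1-c)(1-p)},\qquad \eta=\Big(\sqrt{\lambda c}-\sqrt{\mu(1-c)}\Big)^2 ,$$

so that $K=K_*^n$. Then the lower and upper limits of $\frac1n\log\mathbb P(W_1>d)$ as $n\to\infty$ are both

$$-\eta d+\log\big(B\sqrt{K_*}\big)+o(1)\qquad(d\to\infty).\tag{15}$$

The proof shows that $\eta$ is the per-flow Standard exponent at a particular $\theta^*<\gamma$. Suppose that a bound $e^{o(n)}K^se^{-\theta(C-r_{2,\theta})d}$ holds for all $\theta\in(0,\gamma)$ and all $d$. Eq. (15) then forces $K_*^s\ge B\sqrt{K_*}$. Jensen's inequality gives $B>\sqrt{K_*}$, so $s=1$ fails for *every* choice of parameters. If $p\to0$ with $c$ fixed, then $K_*\to0$ and $B\to\sqrt{1-c}$, so every $s>1/2$ fails for some parameters.

*Proof.* In this proof, vectors and inner products refer to a single flow $A_0$ with states $\{0,1\}$. Let $\Lambda(\theta)$ be the largest eigenvalue of $G+\theta a$, let $h_\theta$ be its positive unit eigenvector, and let $\omega_\theta>0$ be the gap to the other eigenvalue.

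The ratio $h_\theta(1)/h_\theta(0)=1+\Lambda(\theta)/\mu$ increases from $1$ to $\infty$. Hence $\Lambda'(\theta)=p\,h_\theta(1)^2$ increases from $p$ to $1$. The function $c\theta-\Lambda(\theta)$ is maximal at the point $\theta^*\in(0,\gamma)$ where $\Lambda'(\theta^*)=c$. There

$$h_{\theta^*}=\Big(\sqrt{\tfrac{1-c}{1-p}},\ \sqrt{\tfrac cp}\Big),\qquad\langle1,h_{\theta^*}\rangle=B,\qquad c\theta^*-\Lambda(\theta^*)=\mathcal E(h_{\theta^*},h_{\theta^*})=\eta .$$

**Upper bound.** We have $E[e^{\theta^*A_0(0,2d)}]\sim B^2e^{2d\Lambda(\theta^*)}$ as $d\to\infty$. The first inequality in Eq. (13), with $\theta=\theta^*$, gives the upper half of Eq. (15).

**Lower bound.** We change the measure flow by flow, as is usual for many sources (see Shwartz and Weiss [17]). On $[0,T]$, tilt each cross flow by the density

$$\Xi=\frac{h_\theta(Z(0))}{\langle1,h_\theta\rangle}\,e^{\theta A_0(0,T)-\Lambda(\theta)T},$$

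which has mean one by reversibility. Under the tilted law, the probability of being On at time $t$ is

$$m(t)=\frac{\big\langle ah_\theta,\ e^{(T-t)(G+\theta a-\Lambda(\theta))}1\big\rangle}{\langle1,h_\theta\rangle}=\Lambda'(\theta)-\Delta_\theta\,e^{-\omega_\theta(T-t)} .$$

Here $\Delta_\theta=p\,h_\theta(1)^2-p\,h_\theta(1)/\langle1,h_\theta\rangle$, which is positive because $h_\theta(1)>h_\theta(0)$. Thus $m$ is strictly decreasing.

The integral $\int_0^T(m-c)$ is negative at $\theta=\theta^*$. At any fixed $\theta>\theta^*$, it is positive for large $T$. By continuity, for large $T$ it vanishes at some $\theta_T$, with $\theta_T\to\theta^*$. Use $\theta=\theta_T$. Then $t\mapsto\int_0^t(m-c)$ is strictly concave and vanishes at $0$ and $T$, so it is positive in between.

Let $\varepsilon=1/d$ and $T=d+3\varepsilon$, and consider the event

$$\mathcal A=\big\{A_2(0,t)>Ct\ \text{ for all }t\in[\varepsilon,T-\varepsilon]\big\}.$$

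The arrival paths are Lipschitz, so the law of large numbers holds uniformly on $[0,T]$. The tilted probability of $\mathcal A$ therefore tends to one as $n\to\infty$. Likewise, the average of $\log\Xi$ over the cross flows converges to its tilted mean $\tilde E[\log\Xi]$. Undoing the tilt gives

$$\liminf_{n\to\infty}\tfrac1n\log\mathbb P(\mathcal A)\ge-\tilde E[\log\Xi].$$

Since $\int_0^Tm=cT$,

$$\tilde E[\log\Xi]=\big(c\theta-\Lambda(\theta)\big)T+\tilde E\big[\log h_\theta(Z(0))\big]-\log\langle1,h_\theta\rangle .$$

The first term is at most $\eta T=\eta d+o(1)$. As $d\to\infty$, we have $m(0)\to c$ and $h_\theta\to h_{\theta^*}$, so the other two terms tend to $-\frac12\log K_*-\log B$.

On $\mathcal A$, the cross flow is backlogged throughout $[\varepsilon,T-\varepsilon]$, and $A_1$ receives no service there. Independently, $A_1$ is On at time $\varepsilon$ with probability $p$. In that case, data arriving before $2\varepsilon$ is still queued at time $T-\varepsilon=2\varepsilon+d$. Hence $\mathbb P(W_1>d)\ge p\,\mathbb P(\mathcal A)$, which gives the lower half of Eq. (15). $\square$

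### C. Comparison with the Standard and Martingale Bounds

| Bound on $\mathbb P(W_1>d)$ | FIFO | SP |
|---|---|---|
| Standard | $L_\theta\,e^{-\theta Cd}$ | $L_\theta\,e^{-\theta(C-r_{2,\theta})d}$ |
| Martingale (identical MMOO flows) | $K\,e^{-\gamma Cd}$ | $K\,e^{-\gamma n_1cd}$ |
| Energy (reversible Markov fluids) | $K\sqrt{L_\theta}\,e^{-\theta Cd}$ | $\sqrt{KL_\theta}\,e^{-\theta(C-r_{2,\theta})d}$ |

*Table I. The three families of bounds. The first two rows are from [1], and $n_1$ is the number of through flows.*

#### 1) FIFO with identical MMOO flows

Let $P=1$, and let $\pi_k$ be the binomial probability that $k$ flows are On. Put $k_0=\lceil nc\rceil$. The ratio $\pi_{k+1}/\pi_k$ is at most $\frac{p(1-c)}{c(1-p)}<1$ for $k\ge k_0$, and it tends to this value for $k=k_0-1$ and $k=k_0$. Taking $s=1$ in the definition of $K_2$, we see that $K_0$, $K_2$, and $m_+$ all have the order of $\pi_{k_0}$, which is $K/\sqrt n$ by Stirling's formula. Since $m_-$ has order $n$,

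$$\sqrt{K_1K_2}=\Theta(K/n),\qquad K_2=\Theta(K_0).$$

For fixed $d>0$, Eq. (7) with $\theta=\gamma-1/(2Cd)$ thus improves the Martingale FIFO bound by a factor of order $n$. By Theorem 4, Eq. (8) is optimal over reversible sources with this binomial rate distribution, up to a factor independent of $n$. This is a worst-case statement. For the MMOO flows themselves, the exact many-sources exponent in [6] is more precise.

For a numerical example, take the setting of [1] with $\lambda=0.5$, $\mu=0.1$, $n=10$, and 75% utilization. Then $K_1\approx0.321$, $K_2\approx0.818$, and $\chi\approx0.821$. The large-delay prefactor drops from $K\approx0.90$ to $0.46$.

#### 2) SP with identical MMOO flows

In [1], the Standard and Martingale decay rates were observed to agree numerically, with equally many through and cross flows. They differ for a single through flow: the Martingale rate is $\gamma c$, while the Standard and Energy rates exceed $n\eta$. Long delays then come from long busy periods of the cross traffic, a regime known from priority queues (see Nuyens and Zwart [18]). Theorem 5 shows that the larger rate cannot be combined with the full factor $K$.

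#### 3) The role of reversibility

Eq. (7) can fail without reversibility. Let $C=1$, and take an On-Off source with peak rate $2$ and exponential Off periods of rate $\mu$. Let each On period $V$ be the sum of two independent unit exponentials. The backlog exceeds $\sigma$ for a time at least $(V-\sigma)^+$ in each On period, so

$$\mathbb P(Q>\sigma)\ge\frac{\mu}{1+2\mu}(2+\sigma)e^{-\sigma}.$$

Here $K_1=2\mu$ and $K_2\le8\mu$, and $\theta(C-r_\theta)\to\min\{\theta,1-\theta\}$ as $\mu\to0$. For $\sigma\ge1$ and $\theta=1-1/(2\sigma)$, the right side of Eq. (7) is at most $(4+o(1))\mu e^{-\sigma}$. The true tail exceeds it by a factor of at least $(2+\sigma)/4-o(1)$.

## V. Conclusions

For finite-state reversible Markov fluids at a constant-rate server, the exponential multiplexing gain holds non-asymptotically, although the eigenvector prefactor of the general Martingale bound can lose it entirely. The Standard prefactor can be reduced to $K\sqrt{L_\theta}$ for FIFO and to $\sqrt{KL_\theta}$ for SP. Within this class, and with the Standard exponents, the power of $L_\theta$ in the backlog bound and the power of $K$ in the SP bound are best possible.

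Some questions remain. For a given rate distribution, Theorems 1 and 4 leave a factor $2\sqrt{K_2/K_0}$ in the worst-case constant. We have no separate lower bound for EDF, and the multi-node case is open.

## Appendix

### A. Proof of Lemma 1

For $s\ge0$ we have $I_{\{u\ge0\}}\le((1+su)^+)^2\le e^{2su}$, so $K_0\le K_2\le K$.

Since $E[u]<0<\max u$, the minimum defining $K$ is below one and is attained at some $s>0$. Let $\hat E$ denote expectation under the law $\pi e^{su}/K$. Optimality of $s$ gives $\hat E[u^+]=\hat E[u^-]$. Therefore

$$E[u^+]=K\,\hat E[u^+e^{-su}]\le K\,\hat E[u^-].$$

Both $u^-$ and $e^{-su}$ are nonincreasing in $u$, so Chebyshev's correlation inequality gives

$$E[u^-]=K\,\hat E[u^-e^{-su}]\ge K\,\hat E[u^-]\,\hat E[e^{-su}]=\hat E[u^-].$$

Dividing the two inequalities gives $K_1\le K$. $\square$

### B. Proof of Lemma 2

The representation is classical [2], [3]. We include a proof that allows states with $u=0$.

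Let $X(t)=\int_0^tu(Z(v))\,dv$ and $T_x=\inf\{t\ge0:X(t)>x\}$. By reversibility, $f_x(i)=\mathbb P_i(T_x<\infty)$. When $T_x$ is finite, $Z(T_x)$ lies in $S_+=\{u>0\}$. For a function $v$ on $S_+$, define

$$(J_xv)(i)=E_i\big[v(Z(T_x));\,T_x<\infty\big],$$

and let $\Pi$ denote restriction to $S_+$.

The strong Markov property gives $J_{x+y}=J_x\Pi J_y$. Thus $\Pi J_x$ is a continuous matrix semigroup with $\Pi J_0=I$, and $J_x=J_0e^{xU}$ for some matrix $U$. Since $X(t)\to-\infty$, we have $e^{xU}\to0$, so all eigenvalues of $U$ have negative real parts.

For $x>0$ and small $t$, the Markov property gives $(J_xv)(i)=E_i[(J_{x-X(t)}v)(Z(t))]$. Differentiating at $t=0$, and then letting $x\downarrow0$, yields $uJ_0U=GJ_0$.

Let $\mathcal V$ be the range of $J_0$, and let $D=J_0U\Pi$ act on $\mathcal V$. Then $D$ is similar to $U$, $f_x=e^{xD}f_0$, and $uDg=Gg$ for $g\in\mathcal V$. As $\langle1,Gg\rangle=0$ and $D$ is invertible, every $g\in\mathcal V$ satisfies $\langle u,g\rangle=0$. Hence $\mathcal V$ contains no nonzero constant, and $\mathcal E$ is an inner product on it.

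The form $\mathcal E(D^{-1}g,g')=-[g,g']$ is symmetric. Therefore $D$ has an $\mathcal E$-orthogonal eigenbasis $g_j$, with real eigenvalues $-\zeta_j<0$. Since $\mathcal E(g_j,\cdot)=\zeta_j[g_j,\cdot]$, we can normalize so that $[g_i,g_j]=\delta_{ij}$. Eq. (3) at $\theta=\gamma$ gives $\zeta_j\ge\gamma$. Expanding $f_0$ in this basis gives the representation, with $\alpha_j=[f_0,g_j]$.

The martingale $h(Z(t))e^{\gamma X(t)}$ is bounded up to $T_x$ and tends to zero on $\{T_x=\infty\}$. Optional sampling gives $J_x\Pi h=e^{-\gamma x}h$, so $h\in\mathcal V$ and $Dh=-\gamma h$. Any $g_j$ with $\zeta_j=\gamma$ solves $-Gg_j=\gamma ug_j$ and is thus a multiple of $h$. It follows that

$$\beta=\frac{\langle1,h\rangle\,[f_0,h]}{[h,h]}.$$

Finally, $\langle u,h\rangle=\langle u,f_0\rangle=0$, and $f_0=1$ on $S_+$. Hence

$$[f_0,h]=\big\langle u^-(1-f_0),h\big\rangle\ge\big\langle u^-,1-f_0\big\rangle\min h=(C-r_0)\min h ,$$

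which proves Eq. (5). $\square$
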